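# The Exact Step Size Condition for Weak Convergence of the Self-Adaptive Cyclic and Simultaneous Methods on All Consistent Multiple-Sets Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Peng and Tang proved that their self-adaptive cyclic and simultaneous methods converge weakly on consistent multiple-sets split feasibility problems when the step parameters $\rho_n$ stay in a compact subset of $(0,4)$. We determine all positive sequences $\{\rho_n\}$ for which this conclusion holds for every consistent problem in infinite-dimensional Hilbert spaces. The criterion consists of two series conditions and one forbidden pattern, which depends on whether there is one constraint set in the domain or several. In particular, if $\limsup\rho_n<4$, then $\sum\rho_n=\infty$ is necessary and sufficient, and the same is true for the relaxed methods. Some sequences that equal $4$ infinitely often are admissible, but no sequence that tends to $4$ is.

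**Keywords** Multiple-sets split feasibility problem · Self-adaptive step size · Cyclic iteration method · Simultaneous iteration method · Weak convergence

**Mathematics Subject Classification** 90C25 · 47J25 · 47H09

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a common point of $t$ closed convex sets whose image under a bounded linear operator $A$ lies in $r$ further closed convex sets. Xu [2] solved it by cyclic and simultaneous gradient-projection schemes with a step size depending on $\|A\|$. For $t=r=1$, López et al. [3] removed this dependence by using a step of Polyak's type [4], namely $\lambda_n=\rho_np(x_n)/\|\nabla p(x_n)\|^2$, where $p$ is a proximity function. Wen, Peng and Tang [5] carried this rule over to the MSSFP. Their main result, [5, Theorem 3.1], gives weak convergence of the cyclic method for consistent problems provided that $0<\underline\rho\le\rho_n\le\overline\rho<4$.

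Later results for more general operators and controls, such as [6, 7], also keep the relaxation parameters in a compact subinterval. For relaxed metric projections, there are convergence theorems under divergent-series conditions [8, 9], and varying relaxations for two affine subspaces are studied in [10]. By analogy, one might expect the right condition here to be $\sum\rho_n(4-\rho_n)=\infty$. We know of no earlier necessary and sufficient condition for the methods of [5].

This paper gives such a condition, for arbitrary positive parameters and infinite-dimensional spaces (Theorem 3.1). It shows that the two ends of $(0,4)$ behave differently, so the expected condition is not the right one.

- The lower bound of [5] can be replaced by $\sum\rho_n=\infty$, with no regularity of the sequence or of the sets.
- If $\rho_n\to4$, however slowly, then convergence fails for some consistent problem.
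- The order of the parameters matters: the periodic sequence $2,4,2,4,\dots$ always works, while $2,4,4,2,4,4,\dots$ does not.
- The excesses of $\rho_n$ over $4$ must be summable. Hence schedules with recurring long steps, which accelerate ordinary gradient descent [11], cannot guarantee convergence with this step rule.

Section 2 collects the basic estimates. Section 3 states the criterion and proves its sufficiency. Section 4 treats the relaxed methods when $\limsup\rho_n<4$. Section 5 constructs the examples that prove necessity, and Section 6 concludes.

## 2 Preliminaries

All Hilbert spaces are real. We write $\rightharpoonup$ for weak convergence, $\alpha^\pm=\max\{\pm\alpha,0\}$, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. The first two lemmas are standard [12].

**Lemma 2.1** *For all $x,y$ and all $z\in K$,*
$$\langle x-P_Kx,z-P_Kx\rangle\le0,\qquad \|P_Kx-P_Ky\|^2\le\|x-y\|^2-\|(x-P_Kx)-(y-P_Ky)\|^2 .$$

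**Lemma 2.2** *If $\Omega\neq\emptyset$, $\lim\|x_n-z\|$ exists for every $z\in\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

Let $A:H_1\to H_2$ be bounded and linear, and let $C_1,\dots,C_t\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$ be closed and convex. Put
$$C=\bigcap_iC_i,\qquad S=\bigcap_jA^{-1}(Q_j),\qquad\Omega=C\cap S .$$
The MSSFP is to find a point of $\Omega$. We always assume that it is *consistent*, that is, $\Omega\ne\emptyset$. For fixed $\beta_j>0$, let
$$p(x)=\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}Ax\|^2,\qquad\nabla p(x)=\sum_{j=1}^r\beta_jA^*(I-P_{Q_j})Ax .$$
The methods of [5] are
$$u_n=x_n-\frac{\rho_n\,p(x_n)}{\|\nabla p(x_n)\|^2}\nabla p(x_n),\qquad x_{n+1}=T_nu_n,\tag{1}$$
with $u_n=x_n$ if $p(x_n)=0$. In the *cyclic* method, $T_n=P_{C_{[n]}}$ with $[n]=(n\bmod t)+1$. In the *simultaneous* method, $T_n=\sum_iw_iP_{C_i}$ with $w_i>0$ and $\sum_i w_i=1$. We write both as $T_n=\sum_iw_{i,n}P_{C_i}$.

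For $\rho_n>0$, set
$$\gamma_n=\frac{\rho_n}2,\qquad\mu_n=\gamma_n(2-\gamma_n),\qquad\nu_n=\begin{cases}\rho_n/(4-\rho_n),&\rho_n<4,\\+\infty,&\rho_n\ge4.\end{cases}$$
Let $d(x)=2p(x)\nabla p(x)/\|\nabla p(x)\|^2$ for $x\notin S$, and $d(x)=0$ on $S$. With $d_n=d(x_n)$, we have $u_n=x_n-\gamma_nd_n$.

The function $f=\sqrt{2p}$ is convex and $M$-Lipschitz, where $M=\|A\|(\sum\beta_j)^{1/2}$, and $\|\nabla p\|\le Mf$. Lemma 2.1 gives $\langle\nabla p(x),x-y\rangle\ge2p(x)$ for $y\in S$. Thus $d$ is well defined, and
$$f(x_n)\le M\|d_n\|,\qquad\langle d_n,x_n-y\rangle\ge\|d_n\|^2\quad(y\in S).\tag{2}$$
The second inequality implies
$$\|d_n\|\le\|x_n-y\|,\qquad\|u_n-y\|^2\le(1+\mu_n^-)\|x_n-y\|^2-\mu_n^+\|d_n\|^2\quad(y\in S).\tag{3}$$
Put $\sigma_n=(\sum_iw_{i,n}\operatorname{dist}(u_n,C_i)^2)^{1/2}$. By Lemma 2.1 and convexity,
$$\|x_{n+1}-u_n\|\le\sigma_n,\qquad\|x_{n+1}-y\|^2\le\|u_n-y\|^2-\sigma_n^2\quad(y\in C).\tag{4}$$

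We also need a discrete analogue of the regularizing effect of gradient flows [13]. It is only a tool here, and we claim no novelty for it.

**Lemma 2.3** *Let $y_{i+1}=T_iy_i$ for $l\le i<n$, let $z\in C$, and put $\Delta=\|y_l-z\|^2-\|y_n-z\|^2$. Then*
$$\|y_i-y_n\|\le16t\,\frac{n-l}{i-l+1}\sqrt\Delta\qquad(l\le i<n).$$

*Proof* We may take $l=0$. Consider first the cyclic method. Put $v_i=y_i-y_{i+1}$ and $G_i=y_i-y_{i+t}$. Since $T_{i+t}=T_i$, Lemma 2.1 gives
$$\sum_{i<n}\|v_i\|^2\le\Delta,\qquad\|G_i-G_{i+1}\|^2\le\|G_i\|^2-\|G_{i+1}\|^2,\qquad\langle v_{i+t},G_{i+1}\rangle\le0 .$$
For $i+2t\le n$, with all sums taken over $i\le s<i+t$, it follows that
$$\|G_{i+t}\|^2=\sum_s\langle v_{s+t},G_{i+t}\rangle\le\sum_s\langle v_{s+t},G_{i+t}-G_{s+1}\rangle\le t\Big(\sum_s\|v_{s+t}\|^2\Big)^{1/2}\big(\|G_i\|^2-\|G_{i+t}\|^2\big)^{1/2}.$$
Let $N=\lfloor n/t\rfloor$ and $\ell_j=\|G_{jt}\|$ for $j<N$. These numbers are nonincreasing. Summing over $i=at,\dots,(b-1)t$ and using the Cauchy–Schwarz inequality, we get
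$$(b-a)\ell_b^2\le t\sqrt\Delta\,\ell_a\qquad(0\le a<b<N).$$
If $N\ge1$, let $B=\max_j(j+1)\ell_j$ be attained at $b$. If $b=0$, then $B\le\sqrt{t\Delta}$. Otherwise, take $a=\lfloor b/2\rfloor$. Since $b-a\ge(b+1)/4$ and $a+1\ge(b+1)/2$, we obtain $B\le8t\sqrt\Delta$. In either case,
$$\ell_j\le8t\sqrt\Delta/(j+1)\qquad(j<N).\tag{5}$$
With $j=\lfloor i/t\rfloor$, this yields
$$\|y_i-y_n\|\le2t\sqrt\Delta+8t\sqrt\Delta\,\frac N{j+1}\le10t\sqrt\Delta\,\frac n{i+1}.$$

For the simultaneous method, use Pierra's space $H_1^t$ with inner product $\sum w_i\langle x_i,y_i\rangle$ [14]. One step is a projection onto $\prod C_i$ followed by a projection onto the diagonal. Hence (5) for two sets gives $\|y_j-y_{j+1}\|\le16\sqrt\Delta/(j+1)$, and summation completes the proof. □

## 3 The Exact Step Size Condition for the Cyclic and Simultaneous Methods

We first describe the forbidden pattern.

**Definition 3.1** A *trap* of $\{\rho_n\}$ is a sequence of integer triples $l_k\le m_k<n_k$, with $l_k\to\infty$, such that
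$$\sum_{l_k\le i\le m_k}\nu_i\to\infty,\qquad\sum_{m_k<i<n_k}\nu_i\to0,\qquad\nu_{n_k}\to\infty,\qquad\frac{m_k-l_k}{n_k-m_k}\to0 .$$
Empty sums are zero. The trap is *simple* if $l_k=m_k$ for all $k$.

**Theorem 3.1** *Fix $t,r\ge1$, the positive weights, and either the cyclic or the simultaneous method (1). For a sequence $\{\rho_n\}\subset(0,\infty)$, consider the conditions*

(a) $\sum_n\rho_n=\infty$;

(b) $\sum_n(\rho_n-4)^+<\infty$;

(c) *$\{\rho_n\}$ has no trap if $t\ge2$, and no simple trap if $t=1$.*

*If (a)–(c) hold, then for every consistent MSSFP and every $x_0$, the sequence $\{x_n\}$ converges weakly to a solution.*

*Conversely, if one of (a)–(c) fails and $H_1,H_2$ are infinite-dimensional, then there are a consistent MSSFP and a point $x_0$ for which $\{x_n\}$ does not converge weakly to a solution.*

*Proof* The converse is proved in Section 5. Assume (a)–(c). By (b), $\sum\mu_n^-<\infty$. So (3) and (4) show that $\{x_n\}$ is bounded and that
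$$\lim_n\|x_n-z\|\text{ exists for all }z\in\Omega,\qquad\sum_n\mu_n^+\|d_n\|^2<\infty,\qquad\sum_n\sigma_n^2<\infty.\tag{6}$$
We shall use the following comparison. Suppose that two subsequences satisfy $x_{n_k}\rightharpoonup v$, $x_{m_k}\rightharpoonup v'$ and $\|x_{m_k}-y\|\le\|x_{n_k}-y\|+o(1)$ for some $y$. Expanding both squared norms around $z$ and using (6), we find
$$\langle v'-v,y-z\rangle\ge0\qquad\text{for all }z\in\Omega.\tag{7}$$

*Step 1: if $n_k\to\infty$ and $\nu_{n_k}\to\infty$, then $f(x_{n_k})\to0$.*

Let $t\ge2$. Since there is no trap, there are $\delta\in(0,1)$ and $N$ with the following property. Whenever $N\le l\le m<n$,
$$\nu_n>\frac1\delta,\quad\sum_{m<i<n}\nu_i<\delta,\quad m-l\le\delta(n-m)\quad\Longrightarrow\quad\sum_{l\le i\le m}\nu_i\le\frac1\delta.\tag{8}$$
For $t=1$, the same holds with $l=m$.

Write $n=n_k$. Let $m<n$ be the largest index with $\sum_{m\le i<n}\nu_i\ge\delta$. By (a) and $\nu_i\ge\rho_i/4$, it exists for large $k$, and $m\to\infty$. Put $l=m$ if $t=1$, and $l=\max\{N,m-\lfloor\delta(n-m)\rfloor\}$ if $t\ge2$. Then (8) applies, and its conclusion forces $l\to\infty$. In particular, for $t\ge2$ and large $k$,
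$$\frac{n-l}{m-l+1}\le1+\frac1\delta.\tag{9}$$

For $l\le i<n$, we have $\nu_i\le1/\delta$. Hence $\gamma_i^2=\nu_i\mu_i$ and $\mu_i=4\nu_i/(1+\nu_i)^2\ge\delta^2\nu_i$. By (6),
$$\sum_{l\le i<n}\gamma_i\|d_i\|\le\Big(\frac2\delta\sum_{i\ge l}\mu_i^+\|d_i\|^2\Big)^{1/2}\to0,\qquad\delta^3\min_{m\le i<n}\|d_i\|^2\le\sum_{i\ge l}\mu_i^+\|d_i\|^2\to0.\tag{10}$$

Let $y_l=x_l$ and $y_{i+1}=T_iy_i$. The maps $T_i$ are nonexpansive, so (10) gives $\max_{l\le i\le n}\|x_i-y_i\|\to0$. For $z\in\Omega$, (6) then gives $\|y_l-z\|^2-\|y_n-z\|^2\to0$. If $t\ge2$, Lemma 2.3 and (9) yield
$$\max_{m\le i<n}\|x_i-x_n\|\to0 .$$
If $t=1$, this holds because $x_l\in C$ and $\{y_i\}$ is constant. Finally, $\min_{m\le i<n}f(x_i)\to0$ by (2) and (10). As $f$ is Lipschitz, $f(x_n)\to0$.

*Step 2: every weak cluster point lies in $S$.*

Suppose that $x_{n_k}\rightharpoonup v$ and $f(v)>0$. Fix $0<\varepsilon<f(v)$, and let $I=\{i:f(x_i)>\varepsilon\}$. By Step 1, $\nu_i$ is bounded on $I$ outside a finite set. By (2), $\|d_i\|$ is bounded away from zero on $I$. Hence (6) gives
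$$\sum_{i\in I}\gamma_i\|d_i\|<\infty,\qquad\sum_{i\in I}\gamma_i<\infty.\tag{11}$$
By (a), the complement of $I$ is infinite. For large $k$, we have $n_k\in I$. Let $m_k$ be the first later index outside $I$.

By (4), (6) and (11), both $\|u_i-x_i\|$ and $\|x_{i+1}-u_i\|$ tend to zero uniformly for $n_k\le i<m_k$. Since $\liminf f(x_{n_k})\ge f(v)>\varepsilon$, it follows that $m_k-n_k\to\infty$. Every set $C_j$ is used during the first $t$ and during the last $t$ of these steps. Thus $\operatorname{dist}(x_{n_k},C_j)\to0$ and $\operatorname{dist}(x_{m_k},C_j)\to0$ for each $j$.

Consequently, $v\in C$ and, along a subsequence, $x_{m_k}\rightharpoonup v_\varepsilon\in C$ with $f(v_\varepsilon)\le\varepsilon$. Since $v\in C$, (4) and (11) give $\|x_{m_k}-v\|\le\|x_{n_k}-v\|+o(1)$. By (7),
$$\langle v_\varepsilon-v,v-z\rangle\ge0\qquad(z\in\Omega).$$
Along some sequence $\varepsilon\to0$, the bounded family $v_\varepsilon$ converges weakly to a point $\hat z\in\Omega$. Taking $z=\hat z$, we get $-\|v-\hat z\|^2\ge0$. So $v\in\Omega$, which contradicts $f(v)>0$.

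*Step 3: every weak cluster point lies in $\Omega$.*

Let $x_{n_k}\rightharpoonup v_0$. By a diagonal argument, we may assume that $n_k\bmod t$ is constant and that $x_{n_k+j}\rightharpoonup v_j$ for every $j\ge0$. All $v_j$ lie in $S$ by Step 2. Since $\sigma_n\to0$, each $C_i$ contains at least one of any $t$ consecutive points $v_j$.

For $y\in S$, (3) and (4) give $\|x_{n+1}-y\|\le\|x_n-y\|+o(1)$. Hence, by (7),
$$\langle v_{j+1}-v_j,y-z\rangle\ge0\qquad(y\in S,\ z\in\Omega).\tag{12}$$
The choice $y=v_j$ gives $\|v_{j+1}-z\|^2\ge\|v_j-z\|^2+\|v_{j+1}-v_j\|^2$. As $\{v_j\}$ is bounded, $v_{j+1}-v_j\to0$. Therefore any weak cluster point $\hat z$ of $\{v_j\}$ lies in $\Omega$.

Now sum (12) with $y=v_0$ and $z=\hat z$ to get $\langle v_j-v_0,v_0-\hat z\rangle\ge0$. Passing to the limit gives $v_0=\hat z\in\Omega$. Lemma 2.2 completes the proof of sufficiency. □

Call $\{\rho_n\}$ *admissible* if it satisfies (a)–(c). The criterion simplifies when either of the two bounds in [5] is kept.

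**Corollary 3.1** *Let $t\ge1$ and $\rho_n>0$.*

(i) *If $\limsup\rho_n<4$, then $\{\rho_n\}$ is admissible if and only if $\sum\rho_n=\infty$.*

(ii) *If $\liminf\rho_n>0$, then $\{\rho_n\}$ is admissible if and only if (b) holds and $\limsup_n\min\{\rho_n,\rho_{n+1}\}<4$.*

*Proof* In (i), condition (b) holds and $\nu_n$ is eventually bounded, so there is no trap. In (ii), condition (a) holds. A trap must eventually have $n_k=m_k+1$, and hence $l_k=m_k$. Such a trap exists exactly when $\limsup\min\{\rho_n,\rho_{n+1}\}\ge4$. □

*Remark 3.1* Each part of the corollary contains [5, Theorem 3.1], as well as [5, Theorem 3.2] with positive weights. Positivity is needed there too, since a set of weight zero is never used.

*Remark 3.2* The cases $t=1$ and $t\ge2$ really differ. Concatenate the blocks $(2,k^{-2},\dots,k^{-2},4)$, $k\ge1$, where the $k$th block has $k$ middle terms. This sequence is admissible for $t=1$. It is not admissible for $t\ge2$: take for $l_k$ and $n_k$ the positions of two successive fours, and $m_k=l_k+1$. The reordered blocks $(k^{-2},\dots,k^{-2},2,4)$ give a sequence that is admissible for every $t$.

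*Remark 3.3* The converse needs infinite dimension. Suppose that $\dim H_1<\infty$, $\rho_n\le4$ and $\sum\rho_n(4-\rho_n)=\infty$. Then (2) and (6) give a subsequence converging to some $v\in S$. Since $\|x_{n+1}-v\|\le\|x_n-v\|+\sigma_n$, the next $t$ iterates also tend to $v$. Hence $v\in\Omega$ and $x_n\to v$.

## 4 The Relaxed Cyclic and Simultaneous Methods

Let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. As in [5], assume that the real-valued convex functions $c_i,q_j$ are subdifferentiable everywhere, with subdifferentials bounded on bounded sets. Choose $\xi_i^n\in\partial c_i(x_n)$ and $\eta_j^n\in\partial q_j(Ax_n)$. The *relaxed* methods are obtained by replacing $C_i$ and $Q_j$, in step $n$ of (1), with
$$C_i^n=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad Q_j^n=\{y:q_j(Ax_n)+\langle\eta_j^n,y-Ax_n\rangle\le0\}.$$

**Theorem 4.1** *Let $H_1,H_2\ne\{0\}$, $\rho_n>0$ and $\limsup\rho_n<4$. Either relaxed method converges weakly to a solution, for every consistent problem of this form and every $x_0$, if and only if $\sum\rho_n=\infty$.*

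*Proof* Let $\sum\rho_n=\infty$, and define $d_n$ and $\sigma_n$ using $Q_j^n$ and $C_i^n$. These sets contain $Q_j$ and $C_i$, so (3), (4) and (6) still hold. As $\nu_n$ is eventually bounded,
$$\|u_n-x_n\|^2=\nu_n\mu_n\|d_n\|^2\to0,$$
and hence $x_{n+1}-x_n\to0$. Moreover,
$$c_i(x_n)\le\|\xi_i^n\|\operatorname{dist}(x_n,C_i^n),\qquad q_j(Ax_n)\le\|\eta_j^n\|\operatorname{dist}(Ax_n,Q_j^n).$$
The first bound tends to zero along the steps that use $C_i^n$. By weak lower semicontinuity, all weak cluster points lie in $C$.

The second bound gives $f(x_n)\le M'\|d_n\|$ for some constant $M'$, where now $f(x)=\max_jq_j(Ax)^+$. This $f$ is convex, is Lipschitz on bounded sets, and vanishes exactly on $S$. Step 1 of the preceding proof is vacuous, and Step 2 applies to this $f$, with membership of the cluster points in $C$ already known. So all weak cluster points lie in $\Omega$, and Lemma 2.2 applies.

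Conversely, let $\sum\rho_n<\infty$. Choose unit vectors $e\in H_1$, $e'\in H_2$ and a number $N>1+\sup\gamma_n$. Take $c_i\equiv-1$, $Ax=\langle e,x\rangle e'$, $q_j(y)=|\langle e',y\rangle|^N$ and $x_0=e$. Then $x_{n+1}=(1-\gamma_n/N)x_n$. The limit is a positive multiple of $e$, which is not a solution. □

## 5 Counterexamples: Necessity of the Step Size Condition

We now prove the converse in Theorem 3.1. In every example, $0\in\Omega$, and the sets that are not mentioned are the whole space.

### 5.1 Prescribing the Gradient Steps

Let $F$ be continuous and convex with $F(0)\le0$. At a point of differentiability with $F(x)>0$, put $d_F(x)=F(x)\nabla F(x)/\|\nabla F(x)\|^2$. Where $F(x)\le0$, put $d_F(x)=0$. We call $x\mapsto x-\gamma_id_F(x)$ the *$F$-step* at time $i$.

This step does not change when $F$ is multiplied by a positive constant. Also, $\langle d_F(x),x\rangle\ge\|d_F(x)\|^2$, so (3) applies to it with $y=0$. For a linear functional $G$, the *$(G,F)$-rule* takes the $G$-step if $G(x)>0$, and the $F$-step otherwise.

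The next lemma realizes such steps by a single proximity function. It is in the spirit of convex interpolation [15].

**Lemma 5.1** *For $k\ge1$, let $X_k\subset H_1$ be finite, let $F_k$ be continuous and convex with $F_k(0)\le0$, and let $G_k=\langle g_k,\cdot\rangle$. Assume that $\{g_k-g\}$ is a bounded orthogonal sequence for some $g$. Suppose that for every $k$ and every $x\in X_k$:*

(i) *$F_j(x)\le0$ and $G_j(x)\le\frac34G_k(x)^+$ for all $j\ne k$;*

(ii) *if $G_k(x)\le0<F_k(x)$, then $F_k$ is differentiable at $x$.*

*Then there are a bounded linear $A:H_1\to H_2$ and a closed convex set $Q_1\ni0$ for which the gradient step of (1) follows the $(G_k,F_k)$-rule on $X_k$, for every $k$.*

*Proof* Let $\mathcal L_k$ be the finite set of affine tangents $L_x$ to $F_k$ at the points in (ii). At such a point, every $L\in\mathcal L_k\setminus\{L_x\}$ satisfies $L(x)<F_k(x)$, because the subgradient is unique. Choose $\kappa_k\in(0,1)$ with $L(x)\le\kappa_kF_k(x)$ for all these pairs.

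Take orthonormal vectors $o,o',o_k,o_{k,L}$ in $H_2$, and define unit vectors
$$\mathbf n_k=\tfrac1{\sqrt2}o+\tfrac12o'+\tfrac12o_k,\qquad\mathbf n_{k,L}=\sqrt{\kappa_k}\,o+\sqrt{1-\kappa_k}\,o_{k,L}.$$
Their mutual inner products are positive. In particular, $\langle\mathbf n_j,\mathbf n_k\rangle=3/4$ for $j\ne k$, and $\langle\mathbf n_{k,L},\mathbf n_{k,L'}\rangle=\kappa_k$ for $L\ne L'$. Set
$$Ax=2\langle g,x\rangle o'+2\sum_k\langle g_k-g,x\rangle o_k+\sum_k\sum_{L\in\mathcal L_k}\frac{\varepsilon_k\langle\nabla L,x\rangle}{\sqrt{1-\kappa_k}}\,o_{k,L},$$
$$Q_1=\{y:\ \langle\mathbf n_k,y\rangle\le0,\ \ \langle\mathbf n_{k,L},y\rangle+\varepsilon_kL(0)\le0\ \text{ for all }k\text{ and }L\in\mathcal L_k\}.$$
Choose $\varepsilon_k>0$ so small that $A$ is bounded and that $\varepsilon_kL(x)\le\langle\mathbf n_k,\mathbf n_{k,L}\rangle G_k(x)$ whenever $x\in X_k$, $G_k(x)>0$ and $L\in\mathcal L_k$.

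At $y=Ax$, the constraints defining $Q_1$ have the values $G_j(x)$ and $\varepsilon_jL(x)$. Let $x\in X_k$. If $G_k(x)\le0$ and $F_k(x)\le0$, then $Ax\in Q_1$ and $d(x)=0$.

Otherwise, the rule singles out one constraint, with normal $\mathbf n$ and value $\phi>0$. By construction, every other constraint, with normal $\mathbf n'$, has value at most $\phi\langle\mathbf n,\mathbf n'\rangle$. So the projection $Ax-\phi\mathbf n$ onto the selected half-space lies in $Q_1$ and equals $P_{Q_1}Ax$. Hence $d(x)=\phi A^*\mathbf n/\|A^*\mathbf n\|^2$, which is the required vector. □

We also need a *timer*, which postpones a given step until a prescribed time. Work in a Euclidean space with two coordinates named $a$ and $s$. Let $\xi^0$ be the point with $a=1$ and all other coordinates zero. Let $\Phi$ be convex with $\Phi(0)\le0<\Phi(\xi^0)$, let $0\le\delta<1$, and let $n_0\le l$ be two times. Define
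$$V=(a-\delta)\sin\eta'-s\cos\eta',\qquad\chi=\Lambda\big(V^+/V(\xi^0)\big)^N,\qquad F=\max\{\chi,\Phi\},\tag{13}$$
where $\eta'>0$ is small and $N>1$ exceeds every $\gamma_i$ to be used.

A $\chi$-step at a point with $V>0$ is $\xi\mapsto\xi-(\gamma_i/N)V(\xi)\nabla V$. It multiplies $\chi$ by $(1-\gamma_i/N)^N\le e^{-\gamma_i}$, a factor independent of $\eta'$. If no other move increases $a$ or decreases $s$, then $\chi$ never increases, and the $\chi$-steps have total length at most $V(\xi^0)\le\eta'$.

Choose $\Lambda>0$ so that $\Lambda\prod_{n_0\le j<i}(1-\gamma_j/N)^N$ is larger than $\Phi(\xi^0)$ for $n_0\le i<l$ and smaller for $i=l$. Then, for all small $\eta'$, the $F$-steps started from $\xi^0$ at time $n_0$ satisfy
$$\chi>\Phi\ \text{ at times }n_0\le i<l,\qquad\chi<\Phi\ \text{ at time }l.\tag{14}$$

### 5.2 Necessity of (a) and (b)

*Suppose that (a) fails.* Take orthonormal sequences $\{e_j\}\subset H_1$ and $\{e_j'\}\subset H_2$. Let $Ax=\sum_{j\ge1}(1+1/j)\langle e_j,x\rangle e_j'$, $Q_1=\{0\}$ and $x_0=\sum_j2^{-j}e_j$.

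Each step annihilates at most one further coordinate, so $x_n\ne0$ for all $n$. By (3), $\|x_{n+1}-x_n\|\le\gamma_n\|x_n\|$. As $\sum\gamma_n<\infty$, the sequence converges in norm to a nonzero point of $\overline{\operatorname{span}}\{e_j\}$. This point is not a solution.

*Suppose that (b) fails.* Let $l_1<l_2<\cdots$ be the indices with $\gamma_{l_k}>2$, and put $l_0=-1$ and $\theta_k=\sqrt{\gamma_{l_k}-1}$. Then $\prod\theta_k=\infty$. Take orthonormal coordinates $a_k,s_k$ in $H_1$, and start with $a_1=1$ and all other coordinates zero.

Stage $k$ consists of the times $l_{k-1}<i\le l_k$ and begins with $a_k=R_k>0$ and $a_j=0$ for $j\ne k$. During this stage, take $F_k$-steps, where $F_k$ is given by (13) with
$$(a,a',s)=(a_k,a_{k+1},s_k)/R_k,\qquad\Phi=a-\theta_ka',\qquad\delta=0,\qquad l=l_k,\qquad\eta'\le2^{-k}.$$
By (14), the last step is a $\Phi$-step. Since $\gamma_{l_k}=1+\theta_k^2$, it sends $(a,a')=(a,0)$ to $(0,\theta_ka)$. Hence $R_{k+1}\ge(1-2^{-k})\theta_kR_k$, and $R_k\to\infty$.

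At the iterates of stage $k$, we have $a_k>0$, $a_j=0$ for $j\ne k$, and $s_j\ge0$ for all $j$. So $F_j=0$ there for $j\ne k$. Lemma 5.1, with $g_k=0$, shows that this unbounded sequence is generated by (1).

### 5.3 Necessity of (c)

We may assume that (b) holds. Suppose that (c) fails, and denote the triples of the offending trap by $(l,m,n)$. Along the trap, $\sum_{m<i<n}\gamma_i\to0$ and $\gamma_n\to2$. After passing to a subsequence and possibly increasing $l$, we are in one of three cases:

- **I.** $l=m$ and $\gamma_l\to2$.
- **II.** $t\ge2$, $(m-l+1)/(n-m)\to0$ and $\gamma_l\to2$.
- **III.** $t\ge2$, $(m-l+1)/(n-m)\to0$ and $\sum_{l\le i\le m}\gamma_i\to\infty$.

Indeed, if no subsequence is simple, then $t\ge2$ and $n-m\to\infty$. If $\max_{l\le i\le m}\nu_i$ tends to infinity along a subsequence, move $l$ to a maximizing index to obtain II. Otherwise, $\gamma_i=2\nu_i/(1+\nu_i)$ gives III.

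We first build one stage of the example in $\mathbb R^7$, with coordinates $a,b,c,a',s,s',h$. It transfers almost the whole length of the iterate along the route $a\to b\to c\to a'$, skipping $b$ in Case I. The transfer from $b$ to $c$ is performed by the projections. The idea of turning a vector slowly, with little loss of norm, by projecting onto a hyperplane and a convex set comes from Hundal [16]; see also [17].

**The data of one stage.** Let $J$ be a large integer, $\eta=\pi/(2J)$, $\delta=\sqrt\eta$ and $\vartheta=\pi/4+\eta/2$. Define
$$\Phi=\begin{cases}(a-\delta)\sin\vartheta-c\cos\vartheta&\text{in Case I},\\(a-\delta)\sin\vartheta-b\cos\vartheta&\text{in Case II},\\\max_{1\le j\le J+1}\omega_jB_j&\text{in Case III},\end{cases}\qquad B_j=(a-\delta)\sin j\eta-b\cos j\eta .$$
The weights $\omega_j$ will be close to $3^{-j}$, so that $4^{-j}\le\omega_j\le1$ and $\omega_j\le\omega_{j-1}/2$. Let $F$ be as in (13), and let $G=c-\theta a'$ with $\theta\in[1/2,2]$.

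In Case I, all $T_i$ are the identity. In Cases II and III, let $C_1=\{h=0\}$ and $C_2=K=\{\varepsilon\psi\le h\}$, where $\varepsilon>0$ and
$$\psi=\max\{0,D_0,2^{-1}D_1,\dots,2^{-J}D_J\},$$
$$D_0=b\sin\eta-s'\cos\eta,\qquad D_j=(b-\eta)\sin j\eta-(c+\eta)\cos j\eta\quad(1\le j\le J).$$
The function $\psi$ is $1$-Lipschitz and $\psi(0)=0$. The optimality conditions for projection onto the polyhedron $K$ give
$$P_Ku=u+\alpha\nabla h-\sum_{j=0}^J\pi_j\nabla D_j,\qquad\alpha,\pi_j\ge0,\qquad\sum_j\pi_j\le\varepsilon\alpha,\tag{15}$$
where $\pi_j>0$ only if $2^{-j}D_j=\psi\ge0$ at $P_Ku$.

If $h(u)\ge0$ and $\|u\|\le2$, then $\alpha\le\operatorname{dist}(u,K)\le2\varepsilon$, and so $\sum\pi_j\le2\varepsilon^2$. The projection fixes $a,a',s$, does not decrease $c,s',h$, and does not increase $b$. It preserves the inequalities $b,c,s'\ge0$, because $D_j\ge0$ and $c,s'\ge0$ imply $b\ge0$.

A stage will be inactive on the convex sets
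$$Z_0=\{a\le\delta,\ c\ge0,\ b=s=s'=h=0\},$$
$$Z_1=\{a\le\delta-\eta/2,\ \ 0\le b\le\eta+\eta^2,\ \ c,s,s',h\ge0\}.$$
For small $\eta$, substitution shows that $F=0$ on $Z_0\cup Z_1$, and that $D_j<0$ on $Z_1$ for $1\le j<J$.

Let $K'\supset K$ be obtained by omitting $D_1,\dots,D_{J-1}$ from $\psi$. It involves only $b,s',h$, and $K'\cap Z_1=K\cap Z_1$. The analogue of (15) shows that $P_{K'}(Z_1)\subset Z_1$. Therefore
$$P_K=P_{K'}\text{ on }Z_1,\qquad T_i(Z_1)\subset Z_1,\qquad T_i\text{ fixes }a,c,a'\text{ on }Z_1.\tag{16}$$

Start from $\xi_{n_0}=\xi^0$. Obtain $\zeta_i$ from $\xi_i$ by the $(G,F)$-rule, and put $\xi_{i+1}=T_i\zeta_i$.

**Lemma 5.2** *For every sufficiently small $\eta=\pi/(2J)$, every $n_0\ge0$ and every $\tau>0$, the triple $(l,m,n)$ and the remaining parameters can be chosen so that:*

(i) *for $n_0\le i\le n$, we have $a\ge0$, $0\le a'\le\tau$ and $0\le c\le\frac32G$ at $\xi_i$, and $c\ge0$ at $\zeta_i$;*

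(ii) *$F$ is differentiable at each of these points $\xi_i$ where $G\le0<F$;*

(iii) *$c(\xi_n)\ge1/2$, and $\xi_{n+1}$ lies in $Z_1$ and has $a\ge0$, $c=0$ and $a'=1+O(\delta)$.*

*The constants in $O(\cdot)$ are absolute.*

*Proof* Fix $\eta$ and $n_0$. The symbol $o(1)$ refers to the limit along the trap and is uniform in $\theta$. In Cases II and III, choose $\varepsilon$ so that
$$\varepsilon^2(m-l+1)\to0,\qquad\varepsilon^2(n-m)\to\infty.\tag{17}$$
Choose the timer to satisfy (14), with $\eta'=o(1)$.

In Case III, only finitely many points can be reached by time $n$ using $\chi$-steps, $B_j$-steps and the maps $T_i$. These points do not depend on the weights. We perturb the weights $3^{-j}$ slightly, keeping (14), so that no two of the functions $\chi,\omega_jB_j$ have the same positive value at any of these points. We shall see that no $F$-step follows a $G$-step, so this gives (ii). In Cases I and II, nonzero $F$-steps will occur only up to time $l$, and (ii) follows from (14).

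*Times $i<l$.* Only $\chi$-steps occur, and each $T_i$ fixes the current point. Hence $\xi_l=\xi^0+o(1)$. From time $l$ on, (3) and (4) with $y=0$ give
$$\|\xi_i\|,\ \|\zeta_i\|\le1+o(1),\qquad\sum_i\sigma_i^2\le1+o(1).\tag{18}$$
No move increases $a$ or decreases $s,s',a'$, and $h$ stays nonnegative. In particular, the $\chi$-steps have total length $o(1)$.

*Times $l\le i\le m$.* We claim that no $G$-step occurs, and that at $\xi_{m+1}$,
$$\delta-O(\eta)\le a\le\delta-\eta/2,\qquad\begin{cases}b=0,\ c=1+O(\delta)&\text{in Case I},\\c=0,\ b=1+O(\delta)&\text{in Cases II and III}.\end{cases}\tag{19}$$
In Case I, step $l$ is a reflection up to $o(1)$. It sends $(a-\delta,c)$ to $(1-\delta)(-\sin\eta,\cos\eta)+o(1)$, which proves (19).

In the other cases, (15) and (17) show that the projections change the coordinates other than $h$ by $o(1)$ in total. Thus $s'=o(1)$, also at the points $P_K\zeta_i$. If $D_j\ge0$ at such a point for some $j\ge1$, and $c\ge0$, then $b\ge\eta$ and
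$$2^{-j}D_j\le(b-\eta)\sin\eta<D_0 .$$
So $\pi_j=0$ for $j\ge1$. By induction, $c=a'=G=0$ throughout this period.

In Case II, step $l$ acts as in Case I, with $b$ in place of $c$. After it, $F=0$. This gives (19).

Consider Case III. A $B_j$-step increases $b-a$ by at least half its length. By (18), these steps have total length $O(1)$.

As long as $b\ge0$, every selected $B_j$ has value $O(\eta)$. This is clear for $j=1$. For $j\ge2$, it follows from
$$B_{j-1}\le B_j/2,\qquad B_j\le B_{j-1}+O(\eta).\tag{20}$$
A $B_j$-step of length $\ell$ decreases $(a-\delta)^2+b^2$ by at most $2\ell B_j$. Consequently,
$$(a-\delta)^2+b^2\ge(1-\delta)^2-O(\eta).\tag{21}$$

Among the gradient steps, only a $B_{J+1}$-step can decrease $b$. When it is selected, $-b\tan\eta<a-\delta=B_J\le O(\eta)$. So (21) gives $b\ge1/2$, and this step, of length $O(\eta)$, leaves $b$ positive. By induction, $b\ge0$ and (21) hold throughout. Each $B_j$-step therefore starts at a point with $a\ge\delta-O(\eta)$ and has length $O(\eta)$. Hence $a\ge\delta-O(\eta)$ throughout.

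Suppose that $\Phi(\xi_i)\ge\phi$ for all $l\le i\le m$, with a fixed $\phi\in(0,1)$. Each $B_j$-step then has length at least $\gamma_i\phi$, so these steps contribute $O(1/\phi)$ to $\sum\gamma_i$. A $\chi$-step requires $\chi\ge\phi$, and $\chi(\xi_l)\le1$. So the $\chi$-steps contribute at most $\log(1/\phi)+O(1)$. Far along the trap, this contradicts III.

Thus $\Phi(\xi_i)\le o(1)$ at some time $i\in[l,m]$. There, $B_J\le o(1)$ and (21) give $b=1+O(\delta)$. Then $B_{J+1}\le o(1)$ gives $a\le\delta-\eta/2$. Since $a$ never increases, (21) proves (19).

*Times $m<i<n$.* The gradient steps now have total length $o(1)$. So $a\ge\delta-O(\eta)>0$ and $a'=o(1)$. Also $b\ge0$ persists, because $B_{J+1}>0$ now forces $b>1/4$.

Let $W$ be the total increase of $c$ produced so far by moves other than $G$-steps. These moves increase $c$ and $G$ equally. A $G$-step decreases $c$ and multiplies $G$ by $1-\gamma_i$. Since $\prod_{m<i<n}(1-\gamma_i)\to1$, we have
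$$\tfrac23W\le G\le c\le W\tag{22}$$
at all points up to $\xi_n$. In particular, once $G$ is positive, it stays positive up to $\xi_n$.

We claim that at $\xi_n$,
$$0\le b\le\eta+o(1),\qquad c=1+O(\delta).\tag{23}$$
In Case I, this follows from (19).

In Cases II and III, (17) and (18) provide $t$ consecutive steps in this period on which $\sigma_i=o(\varepsilon)$. One of them uses $C_1$, and gradient steps do not change $h$. So $h=o(\varepsilon)$ during all of them. One of them uses $K$, and at that step,
$$\varepsilon\psi(\zeta_i)\le h(\zeta_i)+2\operatorname{dist}(\zeta_i,K)=o(\varepsilon).$$
Since $D_J=b-\eta$, we get $b\le\eta+o(1)$. This bound persists until time $n$, because projections do not increase $b$.

To estimate $c$, note that $T_i$ increases $c+s'-b$ by at least $w_{2,i}\sum_j\pi_j$. By (18), the sum of these quantities over the period is $O(1)$.

If $\pi_j>0$, then $0\le D_j(P_K\zeta_i)\le O(\eta)$. For $j=0,1$, this follows from $s',c\ge0$. For $j\ge2$, it follows as in (20). Hence $\langle\nabla D_j,\zeta_i\rangle=O(\eta)$. By (15), the quantity $b^2+c^2+s'^2$ therefore decreases by at most $O(\eta)$ over the period.

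Finally, $s'$ increases only if $D_0(P_K\zeta_i)\ge0$, so $s'=O(\eta)$. Together with (18), (19) and the bound on $b$, this proves (23).

*Time $n$.* By (22) and (23), this is a $G$-step. Since $\gamma_n\to2$,
$$c(\zeta_n)=\frac{\theta^2-1}{\theta^2+1}\,c(\xi_n)+o(1),\qquad a'(\zeta_n)=\frac{2\theta}{\theta^2+1}\,c(\xi_n)+o(1).$$
Until $G$ first becomes positive, the orbit does not depend on $\theta$. Afterwards it uses only $G$-steps and the maps $T_i$. Thus $\zeta_n$ is continuous in $\theta$.

Its $c$-coordinate is negative at $\theta=1/2$ and positive at $\theta=2$. Choose $\theta$ with $c(\zeta_n)=0$. Then $\theta=1+o(1)$, $a'(\zeta_n)=1+O(\delta)$ and $\zeta_n\in Z_1$. Now (16) gives (iii), and (22) gives the bounds on $c$ in (i). All assertions hold for a triple sufficiently far along the trap. □

**Joining the stages.** Choose numbers $\eta_k=\pi/(2J_k)$ with $\sum_k\sqrt{\eta_k}$ sufficiently small. Apply Lemma 5.2 successively, with $\tau_k=\sqrt{\eta_{k+1}}/4$. The first stage starts at time $0$. If stage $k$ has last time $n_k$, then stage $k+1$ starts at $n_k+1$. A superscript $(k)$ marks the data of stage $k$. Put $R_1=1$ and $R_{k+1}=R_k\,a'(\xi^{(k)}_{n_k+1})$. By (iii), we may assume that $1/2\le R_k\le2$ for all $k$.

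Take orthonormal vectors $\mathbf e,\mathbf e_k,\mathbf a_k,\mathbf b_k,\mathbf s_k,\mathbf s_k',\mathbf h_k$ in $H_1$, and put $\mathbf c_k=(\mathbf e+\mathbf e_k)/\sqrt2$. Let $\Pi_kx\in\mathbb R^7$ list the inner products of $x/R_k$ with the orthonormal vectors
$$\mathbf a_k,\ \mathbf b_k,\ \mathbf c_k,\ \mathbf a_{k+1},\ \mathbf s_k,\ \mathbf s_k',\ \mathbf h_k .$$
Set $F_k=F^{(k)}\circ\Pi_k$, $g_k=\mathbf c_k-\theta^{(k)}\mathbf a_{k+1}$ and $g=\mathbf e/\sqrt2$. The sequence $\{g_k-g\}$ is bounded and orthogonal. In Case I, let all $C_i=H_1$. In Cases II and III, let
$$C_1=\{\mathbf h_k:k\ge1\}^\perp,\qquad C_2=\bigcap_k\Pi_k^{-1}(K^{(k)}).$$

Start at $x_0=\mathbf a_1$. During stage $k$, obtain $u_i$ from $x_i$ by the $(G_k,F_k)$-rule, and put $x_{i+1}=T_iu_i$. We verify by induction that the points $x_i,u_i$ of stage $k$ have the following properties:

1. Their images under $\Pi_k$ are the points $\xi_i,\zeta_i$ of Lemma 5.2.
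2. Their components in $\overline{\operatorname{span}}\{\mathbf e,\mathbf e_1,\mathbf e_2,\dots\}$ are nonnegative multiples of $\mathbf c_k$.
3. For $j<k$, their images under $\Pi_j$ lie in $Z_1^{(j)}$ and have $a\ge0$.
4. For $j>k$, their images under $\Pi_j$ have $b=a'=s=s'=h=0$.

The gradient steps preserve these properties by Lemma 5.2(i), and $P_{C_1}$ just sets all the $h$-coordinates to zero. To compute $P_{C_2}u_i$, first project onto the larger set
$$\Pi_k^{-1}(K^{(k)})\cap\bigcap_{j<k}\Pi_j^{-1}(K'^{(j)}).$$
Its constraints involve mutually orthogonal groups of vectors, so the projection acts on each group separately. It does not decrease the multiple of $\mathbf c_k$. For $j<k$, the image of the result under $\Pi_j$ lies in $Z_1^{(j)}\cap K'^{(j)}\subset K^{(j)}$. For $j>k$, this image has $b=s'=h=0$ and $c\ge0$, so it also lies in $K^{(j)}$.

The result is therefore in $C_2$, and it equals $P_{C_2}u_i$. Taking convex combinations gives the induction step for $T_i$. At the end of the stage, Lemma 5.2(iii) gives $\Pi_{k+1}x_{n_k+1}=\xi^0$ and starts the induction for stage $k+1$.

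Let $X_k=\{x_i:n_{k-1}<i\le n_k\}$, where $X_1$ starts at $i=0$. Take $x\in X_k$. By properties 1–4 and the choice of $\tau_k$, we have $\Pi_jx\in Z_0^{(j)}\cup Z_1^{(j)}$ for $j\ne k$, and hence $F_j(x)=0$. All the coordinates $\langle\mathbf a_j,x\rangle$ are nonnegative. So, for $j\ne k$,
$$G_j(x)\le\langle\mathbf c_j,x\rangle=\tfrac12\langle\mathbf c_k,x\rangle\le\tfrac34G_k(x).$$
By Lemma 5.1, the sequence $\{x_i\}$ is generated by (1) for an MSSFP with $0\in\Omega$. However,
$$\langle\mathbf e,x_{n_k}\rangle\ge\frac1{4\sqrt2},\qquad\langle\mathbf e,x_{n_k+1}\rangle=0\qquad\text{for all }k .$$
Thus $\{x_i\}$ does not converge weakly. This completes the proof of Theorem 3.1. □

## 6 Conclusions

Conditions (a)–(c) describe exactly the positive parameter sequences for which the cyclic and simultaneous methods of [5] converge weakly to a solution of every consistent MSSFP in infinite-dimensional Hilbert spaces. The two methods have the same admissible sequences, and these are the same for all $t\ge2$. For the relaxed methods, we found the exact condition only within the class $\limsup\rho_n<4$. Their classification outside this class, and the classification in a fixed finite dimension, are not settled here.

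## References

1. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
2. Xu, H.K.: A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021–2034 (2006)
3. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14–29 (1969)
5. Wen, M., Peng, J., Tang, Y.: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844–860 (2015)
6. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450
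7. Mirzapour, M., Cegielski, A., Elfving, T.: Convergence and semi-convergence of a class of constrained block iterative methods. arXiv:2111.00344
8. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
9. Szwarc, R.: Convergence of weighted averages of relaxed projections. arXiv:0709.2245
10. Thao, N.T.: A residual-iteration framework for alternating projections between affine subspaces. arXiv:2505.03982
11. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530
12. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
13. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
14. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
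15. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
16. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
17. Matoušková, E., Reich, S.: The Hundal example revisited. J. Nonlinear Convex Anal. **4**, 411–427 (2003)
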